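# BLOCK COMPLETE EXPECTED IMPROVEMENT HAS AN UNDOMINATED ERROR EXPONENT AMONG TRACKING PROCEDURES IN GAUSSIAN RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified complete expected improvement (mCEI) procedure of Chen and Ryzhov (2017) converges to the best static budget allocation in ranking and selection. This guarantee does not determine how quickly the probability of incorrect selection vanishes. For three or more alternatives with independent normal output and known variances, we give a tuning-free block version of mCEI that selects by a weighted vote. It has the same limiting allocation, and we find its exact error exponent at every instance with a unique best alternative. We compare it with all *tracking* procedures: those that are consistent, converge to this allocation at every instance, and sample without knowing the final budget. None of them has a larger exponent at one instance without having a smaller one at another. None is better by more than a factor of four anywhere, and on an explicit set of instances none is better at all. For $M$ equally spaced means with a common variance, the new exponent is at least $2^{M/2}/(27M)$ times that of mCEI.

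## 1 INTRODUCTION

Simulation is often used to choose among finitely many designs whose performance can only be estimated. Ranking and selection (R&S) studies how a limited number of replications should be divided among these "alternatives." A standard measure of success is the *error exponent*, the exponential rate at which the probability of incorrect selection decays as the budget grows. Glynn and Juneja (2004) characterized the static allocation with the largest exponent. That allocation depends on the unknown means, so it has to be learned while sampling.

Expected improvement (EI) methods (Jones, Schonlau, and Welch 1998) are a popular way to sample adaptively. Ryzhov (2016) showed that classic EI misses the optimal allocation, and Qin, Klabjan, and Russo (2017) recovered it with a tunable parameter. Chen and Ryzhov (2017, 2019) proved that mCEI, a modification of the complete EI criterion of Salemi, Nelson, and Staum (2014), converges to it almost surely without tuning. Related balancing rules extend this conclusion beyond normal output (Chen and Ryzhov 2023) and to fixed-confidence problems (Bandyopadhyay, Juneja, and Agrawal 2024).

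Convergence of the allocation describes typical sample paths, whereas incorrect selections occur on rare ones. Wu and Zhou (2018) showed that procedures with convergent allocations can have exponent zero. The static optimum cannot in general be matched at all instances (Degenne 2023, Goldberger 2026). The closest work to ours is Li and Wan (2026), which bounds the exponent of every consistent procedure that converges to the optimal allocation by a quantity we call $U$. For known normal variances, it shows that a positive exponent is possible exactly when the means are distinct. In a related minimax problem, Komiyama, Tsuchiya, and Honda (2022) left open whether bounds of this type can be attained, and Komiyama, Jang, and Honda (2025) attain them up to a constant factor.

We ask how large the exponent can be when the conclusion of Chen and Ryzhov (2017) is retained. In their model, with at least three alternatives, we construct a procedure called block CEI (bCEI) that has the same almost sure limit, and we compute its exact exponent $\Lambda$. No tracking procedure dominates $\Lambda$. Moreover, $\Lambda=U$ whenever $U$ is at most half of the optimal static exponent. Some restriction of this kind is necessary, since we also prove that no tracking procedure attains $U$ everywhere. Finally, we show that the exponent of mCEI can be smaller than $\Lambda$ by a factor exponential in the number of alternatives.

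Several ingredients are borrowed. Letting stored observations direct later samples comes from the delayed tracking method of Komiyama, Tsuchiya, and Honda (2022), who also use changes of measure that vary over time. Our analysis of mCEI starts from a "freezing" event in the spirit of Wu and Zhou (2018). The main new step is a pairwise inequality for the Glynn–Juneja allocation (Proposition 1), which allows a weighted vote to combine blocks without losing a constant factor.

## 2 PRELIMINARIES

There are $M\ge3$ alternatives. Replications of alternative $x$ are $\mathcal N(\mu_x,\lambda_x^2)$, where $\lambda_x>0$ is known, and all replications are independent. Let $\Theta$ be the set of vectors with a unique largest coordinate, whose index we call the *leader*. We assume $\mu\in\Theta$, label the alternatives so that $\mu_1>\mu_2\ge\dots\ge\mu_M$, and put $\Delta_x=\mu_1-\mu_x$. Let $N^n_x$ count the replications of $x$ among the first $n$. We write $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$, and use $c,C$ for positive constants that may change from line to line.

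If the means are $\theta\in\Theta$, with leader $y$, a static allocation with proportions $\alpha$ has exponent

$$\min_{x\ne y}\frac{(\theta_y-\theta_x)^2}{2(\lambda_x^2/\alpha_x+\lambda_y^2/\alpha_y)}.\tag{1}$$

By Glynn and Juneja (2004), the unique maximizer $\alpha^*(\theta)$ is the positive probability vector for which all terms in (1) are equal and

$$(\alpha_y/\lambda_y)^2=\sum_{x\ne y}(\alpha_x/\lambda_x)^2.\tag{2}$$

Denote the maximum by $\Gamma^*(\theta)$. Uniqueness makes $\alpha^*$ continuous on $\Theta$. By (2), both $\alpha_y^*$ and $\max_{x\neq y}\alpha^*_x$ are at least $c$. Comparison with equal allocation gives $\Gamma^*(\theta)\ge c\min_{x\ne y}(\theta_y-\theta_x)^2$. These constants depend only on $M$ and $\lambda$.

Given estimates $w\in\Theta$ with leader $y$, and counts $k_x\ge1$, define for $x\neq y$

$$d_x=w_y-w_x,\qquad s_x^2=\frac{\lambda_x^2}{k_x}+\frac{\lambda_y^2}{k_y},\qquad t_x=\frac{d_x^2}{s_x^2}.$$

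The *mCEI rule* samples $y$ if

$$(k_y/\lambda_y)^2<\sum_{x\ne y}(k_x/\lambda_x)^2.\tag{3}$$

Otherwise it samples an $x\ne y$ maximizing the complete EI $s_xf(-\sqrt{t_x})$, where $f(u)=u\Phi(u)+\phi(u)$ and $\phi,\Phi$ are the standard normal density and distribution function. The mCEI procedure takes one replication of each alternative, applies this rule to the sample means and total counts, and selects the largest sample mean.

Consider any procedure whose sampling decisions do not depend on the final budget, and let $\hat x^n$ be its selection at time $n$. We call it a *tracking procedure* if, at every instance in $\Theta$, its probability of incorrect selection vanishes and $N^n/n$ converges in probability to the optimal allocation. By Chen and Ryzhov (2017, 2019), mCEI is one. Let $\underline e(\mu)$ and $\overline e(\mu)$ be the lower and upper limits of $-n^{-1}\log P_\mu(\text{incorrect selection at time }n)$. Define

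$$I(\theta,\mu)=\sum_x\alpha^*_x(\theta)\frac{(\theta_x-\mu_x)^2}{2\lambda_x^2},\qquad U(\mu)=\inf_\theta I(\theta,\mu),$$

where the infimum is over $\theta\in\Theta$ whose leader differs from that of $\mu$. Every tracking procedure satisfies

$$\overline e(\mu)\le U(\mu).\tag{4}$$

This is Lemma 1 of Li and Wan (2026), which rests on Kaufmann, Cappé, and Garivier (2016). We recall the argument in Section 3.4.

## 3 ALGORITHM AND MAIN RESULTS

Section 3.1 defines the procedure and identifies its limiting allocation. Section 3.2 states the results on error exponents, which are proved in Sections 3.3 and 3.4.

### 3.1 Block Complete Expected Improvement

The observations of each alternative are divided into consecutive blocks of sizes $1,2,3,\dots$. The procedure in Figure 1 runs the mCEI rule in rounds, using the latest block means as estimates. The mean of a block of size $i$ is replaced once it has been used for $i$ replications of its alternative. There are no tunable parameters, and $\alpha^*$ is never computed.

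---

**Step 0:** Sample each $x$ once and let $w_x$ be the observation. Set the block size $i_x=1$ and the credit $\kappa_x=1$.

**Step 1 (round):** Hold $w$ fixed, with leader $y$, and let $k$ count the replications in this round. Sample every alternative once. Then apply the mCEI rule to $(w,k)$ for as long as all credits are positive. Every replication of $x$ in this step lowers $\kappa_x$ by one.

**Step 2 (vote):** Using the final counts of the round, give $y$ a vote of weight $(\min_{z\ne y}t_z)/d_x$ against each $x\ne y$.

**Step 3 (update):** For each $x$ with $\kappa_x=0$, take one more replication, completing a block of size $i_x+1$. Let $w_x$ be its mean, increase $i_x$ by one, and set $\kappa_x=i_x$. Return to Step 1.

**Selection:** Let $V_{xz}$ be the total vote so far for $x$ against $z$, minus that for $z$ against $x$. At any time, select a maximizer of $\min_{z\ne x}V_{xz}$.

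Figure 1: The block CEI (bCEI) procedure.

---

Ties in $w$ have probability zero. By time $n$, each alternative has completed at most $\sqrt{2n}$ blocks. Thus there are $O(\sqrt n)$ rounds, each of length $O(\sqrt n)$, and all but $O(\sqrt n)$ replications belong to completed rounds. These bounds are deterministic.

Given $w$ and its length $T$, a round is deterministic. We need estimates that remain valid when some coordinates of $\alpha^*(w)$ are very small.

**Lemma 1** After the opening pass of a round, let $\tau=\sum_xk_x$. With constants depending only on $M$ and $\lambda$,

$$\Big|k_y/\lambda_y-\Big(\sum_{x\ne y}(k_x/\lambda_x)^2\Big)^{1/2}\Big|\le C,\tag{5}$$

and whenever the mCEI rule chooses $x\ne y$,

$$t_x\le t_z+\log(C\tau)\qquad\text{for all }z\ne y.\tag{6}$$

Along any sequence of rounds with $T\to\infty$ and $\min_xd_x$ bounded away from zero, the final counts satisfy

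$$k_x\ge(1-o(1))T\alpha_x^*(w)\quad\text{for all }x,\qquad \min_zt_z=(1+o(1))\,2T\Gamma^*(w).\tag{7}$$

*Proof.* By (3), the difference in (5) moves up when negative and down otherwise, in bounded steps. This proves (5), and hence $k_y\ge c\tau$.

The function $e^{u^2/2}f(-u)=\phi(0)\int_0^\infty ve^{-uv-v^2/2}dv$ is decreasing. If $x$ is chosen and $t_x>t_z$, it follows that $e^{t_x-t_z}\le s_x^2/s_z^2\le C\tau$. This proves (6).

For (7), write $\alpha=\alpha^*(w)$ and $u_x=k_x/\alpha_x$. Then $t_x=2\Gamma^*(w)H_x$, where

$$\frac1{H_x}=\frac{\omega_x}{u_x}+\frac{1-\omega_x}{u_y},\qquad \omega_x=\frac{\lambda_x^2/\alpha_x}{\lambda_x^2/\alpha_x+\lambda_y^2/\alpha_y}\ge\frac{\lambda_x}{\lambda_x+\lambda_y}.$$

By (2) and (5), some $z\ne y$ has $u_z\le u_y+C$, and so $H_z\le u_y+C$. If $x\ne y$ is chosen at a time $\tau\ge\sqrt T$, then (6) gives $H_x\le(1+o(1))u_y$, and therefore $u_x\le(1+o(1))u_y$. Considering the most recent replication of each $x$, we obtain $k_x\le\alpha_xu_y+o(T)$ throughout the round. But (2) and (5) also give

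$$\sum_{x\ne y}(k_x/\lambda_x)^2=\sum_{x\ne y}(\alpha_xu_y/\lambda_x)^2+O(T).$$

Hence $k_x=\alpha_xu_y+o(T)$ for all $x$. Summing gives $u_y=\tau+o(T)$, uniformly in $\tau\le T$.

Take $x\ne y$ with $\alpha_x\ge c$. From its last replication onward, $u_x$, $u_y$ and $H_x$ are all $T+o(T)$. Apply (6) at that replication. Since each $H_z$ is nondecreasing in time, $\min_zH_z=T+o(T)$ at the end of the round. The lower bound on $\omega_z$ then gives $u_z\ge T-o(T)$ for all $z$. □

**Theorem 1** Under bCEI, for every $\mu\in\Theta$, almost surely $N^n/n\to\alpha^*(\mu)$ and $\hat x^n=1$ for all large $n$. In particular, bCEI is a tracking procedure.

*Proof.* Each round samples every alternative, so all block sizes tend to infinity. Normal tail bounds and the Borel–Cantelli lemma give $w\to\mu$ almost surely. Fix $\varepsilon>0$. By (7) and continuity of $\alpha^*$, all sufficiently late rounds satisfy $|k_x-T\alpha^*_x(\mu)|\le\varepsilon T+C_\varepsilon$. Summing over $O(\sqrt n)$ rounds proves convergence. All late rounds are led by 1 and cast votes bounded away from zero, so $V_{1z}\to\infty$ for every $z\ne1$. □

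### 3.2 Main Results

For each $j$, let $I_{-j}$ and $\Gamma^*_{-j}$ denote $I$ and $\Gamma^*$ in the problem with alternative $j$ deleted. Define

$$\Lambda_j(\mu)=\inf_\theta\big\{I_{-j}(\theta,\mu_{-j})+\Gamma^*_{-j}(\theta)\big\},\qquad\Lambda(\mu)=\min_j\Lambda_j(\mu),$$

where $\theta$ ranges over vectors in $\mathbb R^{M-1}$ with a unique leader. The first term is the cost of making the remaining alternatives look like $\theta$. The second is the cost of making $j$ look so poor that it receives a negligible share of the budget.

**Theorem 2** (Exact exponent.) Under bCEI, for every $\mu\in\Theta$,

$$\lim_{n\to\infty}-\frac1n\log P_\mu(\hat x^n\ne1)=\Lambda(\mu).$$

This limit is positive if and only if the means are distinct.

**Theorem 3** (Optimality among tracking procedures.)

(i) For every $\mu\in\Theta$,

$$U(\mu)/4\le\min\{U(\mu),\Gamma^*(\mu)/2\}\le\Lambda(\mu)\le U(\mu).$$

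Thus bCEI attains the bound (4) whenever $U(\mu)\le\Gamma^*(\mu)/2$. This holds, for example, if the variances are equal and $\mu_1-\mu_2$ is at least twice the smallest gap between two means.

(ii) If a tracking procedure has $\overline e(\mu)>\Lambda(\mu)$ at some $\mu\in\Theta$, then it has $\underline e(\nu)<\Lambda(\nu)$ at some $\nu$ with distinct means.

(iii) No tracking procedure has $\underline e=U$ on all of $\Theta$.

**Theorem 4** (Comparison with mCEI.) Suppose that $\lambda_x=\lambda$ for all $x$ and that the smallest gap between two means is $\delta>0$. Then $\Lambda(\mu)\ge\delta^2/(53\lambda^2)$, whereas mCEI has

$$\overline e(\mu)\le\frac{M-2}{2^{M/2}}\cdot\frac{(\mu_{M-1}-\mu_M)^2}{2\lambda^2}.$$

### 3.3 A Pairwise Inequality

**Proposition 1** Suppose $\Lambda(\mu)>0$. Let $\theta\in\Theta$ have leader $y$, and let $j\ne y$ satisfy $1\in\{y,j\}$. Then

$$I(\theta,\mu)+(\mu_y-\mu_j)\frac{2\Gamma^*(\theta)}{\theta_y-\theta_j}\ge\Lambda(\mu).\tag{8}$$

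By (7), the fraction in (8) is the vote per replication in a long round with estimates $\theta$. The inequality therefore says that any cost saved in rounds led by alternative 1 must be repaid in order to cancel their votes.

We first change variables. A *design* consists of a leader $y$, a nonzero vector $N\ge0$ satisfying (2) in place of $\alpha$, a position $m\in\mathbb R$, and a number $\ell\ge0$. Write $L=\ell^2$, $a_x=N_x/\lambda_x^2$ and $|N|=\sum_xN_x$. The *cost* of the design is

$$a_y(m-\mu_y)^2+\sum_{x\ne y}F(a_x,a_y;m-\mu_x),\qquad F(a,v;D)=\big(D\sqrt a-\ell\sqrt{1+a/v}\big)^2.$$

Put $\theta_y=m$. If $x\ne y$ and $a_x>0$, put $d_x=\ell\sqrt{1/a_x+1/a_y}$ and $\theta_x=m-d_x$. The term for $x$ is then $a_x(\theta_x-\mu_x)^2$. If $a_x=0$, the term is $L$.

By the characterization of $\alpha^*$, designs with positive counts, $|N|=1$ and $\ell>0$ correspond exactly to vectors $\theta\in\Theta$. They have $N=\alpha^*(\theta)$, $L=2\Gamma^*(\theta)$ and cost $2I(\theta,\mu)$. The same correspondence applies with an alternative deleted. By continuity and homogeneity:

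- $2U(\mu)$ is the infimum of cost$/|N|$ over designs with $y\ne1$;
- $2\Lambda_j(\mu)$ is the infimum of cost$/|N|$ over designs with $N_j=0$.

Suppose only $x$ and $z$ have positive counts, proportional to $\lambda_x$ and $\lambda_z$, and $x$ leads with $\mu_x\ge\mu_z$. After optimizing $m$, cost$/|N|$ equals $[(\mu_x-\mu_z-d_z)^2+(M-2)d_z^2]/(\lambda_x+\lambda_z)^2$. Optimizing $d_z$ gives

$$\Lambda_j(\mu)\le\frac{M-2}{M-1}\cdot\frac{(\mu_x-\mu_z)^2}{2(\lambda_x+\lambda_z)^2},\qquad j\notin\{x,z\}.\tag{9}$$

Fix $0<\rho<2\Lambda(\mu)$ and define

$$r_x=\sqrt\rho\,\lambda_x,\qquad B_x=[\mu_x-r_x,\mu_x+r_x],\qquad q_x=r_xa_x,\qquad p_x(u)=\frac{(u-\mu_x)^2-r_x^2}{r_x}.$$

By (9), the intervals $B_x$ are disjoint. Condition (2) becomes $q_y^2=\sum_{x\ne y}q_x^2$, so $\max_{x\ne y} q_x\le q_y\le\sum_{x\ne y}q_x$. The cost minus $\rho|N|$ is

$$J=q_yp_y(m)+\sum_{x\ne y}J_x,\qquad J_x=F(a_x,a_y;m-\mu_x)-r_x^2a_x,$$

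and $J_x=q_xp_x(\theta_x)$ when $a_x>0$. Our choice of $\rho$ ensures that

$$J\ge0\quad\text{for every design with a zero count.}\tag{10}$$

We record three elementary facts. First,

$$p_x(u)\ge-r_x,\qquad p_x(u)\ge2(|u-\mu_x|-r_x),\qquad p_x(u)+p_z(u)>0\quad(x\ne z).\tag{11}$$

Second, for fixed $m$, all counts satisfying (2) obey

$$\sum_xq_xp_x(m)\ge cq_y,\tag{12}$$

even if one coefficient $p_j(m)$, $j\ne y$, is replaced by a number $\pi>p_y(m)^-$. Indeed, if $p_y(m)\le0$, all other coefficients exceed $|p_y(m)|$. If $p_y(m)>0$, at most one other coefficient is negative, and it exceeds $-p_y(m)$.

Third, if a point $m$ lies at distance $A>0$ above $B_x$, then

$$\max_{u<m}\frac{p_x(u)^-}{(m-u)^2}=\frac{r_x}{A(A+2r_x)}=\frac12\int_{B_x}\frac{du}{(m-u)^2}.\tag{13}$$

The next two lemmas extend (10). The first replaces one alternative's term by $L$ plus a linear charge.

**Lemma 2** For every design with $\ell>0$ and every $j\ne y$,

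$$W:=L+q_yp_y(m)+q_jp_y(m)^-+\sum_{x\ne y,j}J_x\ge0.$$

Consequently, for $m\in B_y$ and arbitrary numbers $\theta_x<m$,

$$1+\sum_{x\ne y,j}\frac{r_xp_x(\theta_x)}{(m-\theta_x)^2}\ge0.\tag{14}$$

*Proof.* It suffices to prove the first claim with $p_y(m)^-$ replaced by an arbitrary $\pi>p_y(m)^-$. Fix $m$ and $\ell$, and vary the counts. Since $J_x\ge q_xp_x(m)-O(\sqrt{q_y})$, (12) shows that $W\to\infty$ as $|N|\to\infty$. Also $\liminf W\ge L$ as $|N|\to0$. Thus, if the claim fails, $W$ attains a negative minimum.

At the minimizer $q_j>0$, by (10). The set $S=\{x\ne y,j:a_x>0\}$ is nonempty, since otherwise $q_j=q_y$ and $W>0$. Take $a_y$ and $(a_x)_{x\in S}$ as free variables. Then $q_j=(q_y^2-\sum_Sq_x^2)^{1/2}$ is a concave function of them. Stationarity in $a_x$ gives

$$F_a(a_x,a_y;m-\mu_x)=r_x^2+\pi r_xq_x/q_j>0,\qquad x\in S.$$

With $t=a/v$, $R=\sqrt{a(1+t)}$ and $\eta=\ell D/(2R^3)$, differentiation gives

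$$F_a=D^2+\frac Lv-\frac{\ell D(1+2t)}R,\qquad F_{aa}=\eta,$$

$$F_{av}=\eta t^2(3+2t)-\frac L{v^2},\qquad F_{vv}=\frac{2Lt}{v^2}-\eta t^3(4+3t).$$

It follows that

$$F_{aa}F_{vv}-F_{av}^2=-\frac L{v^3}F_a.$$

For each $x\in S$, the Hessian of $F$ is therefore indefinite, and so it is negative in some direction $(\xi_x,1)$. Move $a_y$ at rate 1 and each $a_x$ at rate $\xi_x$. The remaining terms of $W$ are concave along this line, so $W$ has a negative second derivative. This contradicts minimality.

If $m\in B_y$, then $q_yp_y(m)+q_jp_y(m)^-\le0$. Taking $\ell=1$, $a_x=(m-\theta_x)^{-2}$ and $q_j\to\infty$ yields (14). □

Let $F^+(a,v;D)=\big[(D\sqrt a-\ell\sqrt{1+a/v})^+\big]^2$. This is at most $F$ and is nondecreasing in $v$ and $D$.

**Lemma 3** Let $S\subseteq\{x:x>y\}$ have $1\le|S|\le M-2$. If $\ell>0$ and $q_y^2=\sum_Sq_x^2>0$, then

$$(M-1-|S|)L-r_yq_y+\sum_{x\in S}\big[F^+(a_x,a_y;\mu_y-\mu_x)-r_x^2a_x\big]\ge0.$$

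*Proof.* Otherwise, as in Lemma 2, the left side attains a negative minimum over the counts. Every $a_x$, $x\in S$, is positive there. Indeed, raising a zero count to a small $\varepsilon$ lowers its term by $r_x^2\varepsilon$ and changes $a_y$ by only $O(\varepsilon^2)$.

Writing $d=\ell\sqrt{1/a+1/v}$ and $e=(D-d)^+$, we have

$$F_a^+=e^2+\frac{eL}{ad},\qquad F_v^+=\frac{a^2}{v^2}\cdot\frac{eL}{ad}\le\frac{a^2}{v^2}F_a^+.$$

Let $Y=\sum_SF_v^+-r_y^2$. Stationarity gives $F_a^+-r_x^2+Y\,\partial a_y/\partial a_x=0$ for each $x\in S$, where $\partial a_y/\partial a_x>0$. If $e=0$ for some $x$, then $Y>0$. Hence $F^+_a<r_x^2$ for every $x\in S$, which gives $Y<\sum_Sq_x^2/a_y^2-r_y^2=0$, a contradiction.

Thus $F^+=F$ in every term. The minimum is then the value of $J$ at a design with $m=\mu_y$ and a zero count, contradicting (10). □

*Proof of Proposition 1.* Take the design corresponding to $\theta$. Define

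$$m'=\frac{a_ym+a_j\theta_j}{a_y+a_j},\qquad g=m-m',\qquad e=m'-\theta_j,\qquad b=\frac{\ell}{\sqrt{a_y}}.$$

Then

$$a_yg=a_je=L/d_j,\qquad b^2=g(g+e),\qquad a_x(d_x^2-b^2)=L\quad(x\ne y).\tag{15}$$

In particular, $g<b<d_x$. Expanding the terms for $y$ and $j$ around $m'$ gives

$$K:=J+2(\mu_y-\mu_j)\frac{L}{d_j}=L+q_yp_y(m')+q_jp_j(m')+\sum_{x\ne y,j}J_x.$$

We show that $K\ge0$. Letting $\rho\uparrow2\Lambda(\mu)$ then proves (8). By Lemma 2, a sufficient condition for $K\ge0$ is

$$Y:=q_y\big(p_y(m')-p_y(m)\big)+q_jp_j(m')\ge q_jp_y(m)^-.\tag{16}$$

**Case 1: $m\le\mu_y$ and $m\notin B_j$.** Here $p_y(m')\ge p_y(m)$, so $Y\ge q_j[p_y(m')-p_y(m)+p_j(m')]$. If $p_y(m)\le0$, (16) follows from (11). Otherwise $m<\mu_y-r_y$, so $p_y(m')-p_y(m)\ge2g$. Since (11) gives $p_j(m')\ge-2g$, (16) holds again.

**Case 2: $m\le\mu_y$ and $m\in B_j$.** Let $s=\mu_j+r_j-m\in[0,2r_j]$. Then $\mu_y-m\ge r_y+s$ and $p_y(m)^-=0$. Moreover,

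$$p_j(m')=\frac{(s+g)^2}{r_j}-2(s+g),\qquad p_y(m')\ge\frac{(s+g)^2}{r_y}+2(s+g).\tag{17}$$

By (15),

$$Y\ge2q_yg+2a_ygs-2q_j(s+g)\ge2sa_j(e-r_j).$$

Thus (16) holds if $e\ge r_j$. It also holds if $g\ge2r_j$, because then $p_j(m')\ge0$. Assume from now on that $e<r_j$ and $g<2r_j$.

By (15), $J_x=(Lr_x+b^2q_x)p_x(\theta_x)/d_x^2$. Apply (14) with the roles of $y$ and $j$ exchanged. With $\tau=q_j/q_y\le1$, we obtain

$$K/q_y\ge p_y(m')+\tau p_j(m')-b^2\Sigma,\qquad\Sigma=\sum_{x\ne y,j}\frac{p_x(\theta_x)^-}{d_x^2}.$$

Only alternatives with $\theta_x\in B_x$ contribute to $\Sigma$, and their intervals lie below $B_j$.

Suppose first that $s<r_j$. Then (13) and disjointness give $\Sigma\le1/(2r_j)$. From (17) and the identity $g/r_y=\tau e/r_j$,

$$p_y(m')+\tau p_j(m')\ge(1-\tau)2g+\tau b^2/r_j\ge b^2/(2r_j),$$

where the last step uses $g+e<3r_j$. Hence $K\ge0$.

Suppose next that $s\ge r_j$. For a contributing $x$, write $m-B_x=[A,A']$, so that $0<A\le d_x\le A'$. Since $(d_x-A)/r_x\le2d_x/A'$,

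$$\frac{p_x(\theta_x)^-}{d_x^2}=\frac{(d_x-A)(A'-d_x)}{r_xd_x^2}\le2\Big(\frac1{d_x}-\frac1{A'}\Big).$$

The intervals $[d_x,A']$ are disjoint and lie above $b$, so $b^2\Sigma\le2b\le2g+e$. Also $p_y(m')+\tau p_j(m')\ge2(s+g)-r_j\ge2g+r_j$. Again $K\ge0$.

**Preparation for $m>\mu_y$.** Let $S=\{x>y\}\setminus\{j\}$ and $q'=(\sum_Sq_x^2)^{1/2}$. For $1<x<y$, put $D_x=m-\mu_x$ and $\chi_x=(1-D_x^+/b)^+$. There is a point $u_x\le m-b<m'$ with

$$J_x\ge L\chi_x+q_xp_x(u_x).$$

If $D_x\ge b$, take $u_x=\theta_x$. Otherwise take $u_x=m-b$, for which (15) gives $J_x-q_xp_x(u_x)=L\big(1-2D_x/(d_x+b)\big)\ge L\chi_x$.

We claim that

$$q_yp_y(m')+q_jp_j(m')+\sum_{1<x<y}q_xp_x(u_x)\ge-q'p_y(m')^-.\tag{18}$$

If $y=1$, the left side is at least $(q_y-q_j)p_y(m')$, and $0\le q_y-q_j\le q'$. If $j=1$, put $u_1=m'$ and distinguish two situations.

- If $m'<\mu_y+r_y$, every $x<y$ has $p_x(u_x)\ge p_x(m')\ge p_y(m')^-$. Now use $q_y\le q'+\sum_{x<y}q_x$.
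- If $m'\ge\mu_y+r_y$, then by (11), $p_x(u_x)^-$ is at most twice the length of $B_x\cap(-\infty,m']$. Over $x<y$, these lengths sum to at most $m'-\mu_y-r_y\le p_y(m')/2$. The left side of (18) is therefore nonnegative.

This proves (18), and consequently

$$K\ge L\Big(1+\sum_{1<x<y}\chi_x\Big)-q'p_y(m')^-+\sum_{x\in S}J_x.\tag{19}$$

**Case 3: $m>\mu_y$, and $\mu_x\ge m$ for all $1<x<y$.** The first term in (19) is $(M-1-|S|)L$, and the second is at least $-r_yq'$. If $S$ is empty, we are done. Otherwise $q'\le q_y$ gives

$$J_x\ge F^+(a_x,q'/r_y;\mu_y-\mu_x)-r_x^2a_x,\qquad x\in S.$$

Lemma 3, with $q'$ in place of $q_y$, gives $K\ge0$.

**Case 4: $\mu_z<m$ for some $1<z<y$.** Here $j=1$. Take the smallest such $z$, and put $\beta=(\mu_z-m+b)^+\le b$, so that $\chi_z=\beta/b$. For $x>z$ define

$$G_x=\max_{u<\mu_z}\frac{r_xp_x(u)^-}{(\mu_z-u)^2}.$$

Apply (14) with leader $z$, position $\mu_z$ and $j=1$. Send the points with indices $1<x<z$ to $-\infty$, and take the maximizing points for $x>z$. This gives $\sum_{x>z}G_x\le z-1$.

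If $p_y(m')<0$, then $0<\mu_z-m'<b$. Thus in all cases $q'p_y(m')^-\le a_yb^2G_y=LG_y$.

If $x>y$ and $p_x(\theta_x)<0$, let $\xi=\mu_z-\theta_x>0$. We have $\xi-\beta\le d_x-b$ and $\xi+\beta\le d_x+b$, so $a_x\xi^2\le L+a_x\beta^2$ by (15). Hence $J_x\ge-(L+a_x\beta^2)G_x$ for every $x>y$. The intervals $B_x$, $x>y$, lie at least $2r_y$ below $\mu_z$. By (13) and $q_x\le q_y$,

$$\sum_{x>y}a_xG_x\le\frac{q_y}{4r_y}=\frac L{4b^2}.$$

Substituting in (19) gives

$$K/L\ge z-1+\frac\beta b-\sum_{x\ge y}G_x-\frac{\beta^2}{4b^2}\ge0.\qquad\square$$

**Remark 1** When $j=1$, Case 2 does not arise, and the argument, including (14), uses (10) only for designs with $N_1=0$. By (9), it therefore applies for every $0<\rho<2U_0$, where

$$U_0=\min\Big\{\Lambda_1(\mu),\ \min_{x\ne1}\frac{\Delta_x^2}{2(\lambda_1+\lambda_x)^2}\Big\}.$$

Since $J\ge K$ when $j=1$, we obtain $U(\mu)\ge U_0$. Designs with $N_1=0$, and two-alternative designs with $\ell=0$, give the reverse inequality. Thus $U(\mu)=U_0$.

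### 3.4 Proofs of the Main Results

In a design, put $h_x=a_xa_y/(a_x+a_y)$. If $a_x>0$, the Cauchy–Schwarz inequality bounds the terms for $x$ and $y$ below by $(\sqrt{h_x}(\mu_y-\mu_x)-\ell)^2$. A zero count contributes a further $\ell^2$. Hence every design with a zero count satisfies

$$\text{cost}\ge h_x(\mu_y-\mu_x)^2/2\qquad\text{for all }x\ne y.\tag{20}$$

By (2), some $h_x$ is at least $c|N|$. Together with (9), this shows that $\Lambda(\mu)>0$ exactly when the means are distinct.

*Proof of Theorem 2, lower bound.* Assume $\Lambda=\Lambda(\mu)>0$, and fix $z\ne1$ and $0<\varepsilon<\Lambda$. For a completed round, let $v$ be its contribution to $V_{1z}$, and let

$$X=\sum_xk_x(w_x-\mu_x)^2/\lambda_x^2.$$

We claim that, uniformly over all possible rounds,

$$X+2\Delta_zv\ge(2\Lambda-\varepsilon)T-C_\varepsilon.\tag{21}$$

The contribution $v$ is negative only if $z$ leads. In that event $|v|\le d_1/s_1^2$, while $X\ge(\Delta_z+d_1)^2/s_1^2\ge4\Delta_z|v|$. So the left side of (21) is always at least $X/2$.

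If (21) fails, there is therefore a sequence of rounds with $T\to\infty$ and $X+2\Delta_zv<(2\Lambda-\varepsilon)T$. Along it, $X$ and $|v|$ are $O(T)$. Pass to a subsequence on which the leader $y$ is fixed and $\min_xd_x$ is either bounded away from zero or tends to zero.

In the first situation, (7) gives $X\ge2TI(w,\mu)-o(T)$. If $y\in\{1,z\}$, let $j$ be the other member of this pair. Then (7) also gives

$$\Delta_zv=(\mu_y-\mu_j)\,2T\Gamma^*(w)/d_j+o(T).$$

If $y\notin\{1,z\}$, then $v=0$, and (8) with $j=1$ gives $I(w,\mu)\ge\Lambda$. Either way, Proposition 1 yields $X+2\Delta_zv\ge2\Lambda T-o(T)$, a contradiction.

In the second situation, let $x'$ minimize $d_x$. Then $t_{x'}=o(T)$ throughout the round, and $|v|\le t_{x'}/d_{x'}=o(T)$. By (5), we may assume that $k/T$ converges to a vector $\alpha$ satisfying (2). Since $X=O(T)$, we may also assume $w_y\to m$. If $x\ne y$ and $\alpha_x>0$, then (6) at the last replication of $x$ shows that $d_x\to0$. Therefore

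$$\liminf X/T\ge\sum_x\alpha_x(m-\mu_x)^2/\lambda_x^2\ge2\Lambda,$$

where the last step is (12) with $\rho\uparrow2\Lambda$. This is again a contradiction, and (21) follows.

Generate each alternative's observations in advance. Let $Z_{x,i}$ be the standardized mean of its $i$th block, so that the $Z_{x,i}$ are independent standard normal variables. While that block mean is in use, at most $i$ replications of $x$ occur within rounds. Summing over the rounds completed by time $n$ gives

$$\sum X\le\sum_x\sum_{i\le\sqrt{2n}}Z_{x,i}^2.$$

An incorrect selection implies $V_{1z}\le0$ for some $z$. By (21), the right side is then at least $(2\Lambda-\varepsilon)n-O(\sqrt n)$. It is a chi-squared variable with $O(\sqrt n)$ degrees of freedom, so Chernoff's bound gives $\underline e(\mu)\ge\Lambda-\varepsilon/2$. Let $\varepsilon\downarrow0$. □

*Proof of Theorem 3.* (i) Remark 1 and (9) give $\Lambda\le U$.

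Consider a design with $|N|=1$ and a zero count. If $y\ne1$, its cost is at least $2U$. If $y=1$, then $\max_xh_x\Delta_x^2\ge2\Gamma^*(\mu)$. To see this, suppose first that all counts are positive, so that $N=\alpha^*(\theta)$ for some $\theta$ led by 1. If the inequality failed, every $h_x$ would be larger under $\alpha^*(\mu)$ than under $N$, contradicting the optimality of $N$ for $\theta$. Zero counts follow by continuity. By (20), the cost is at least $\Gamma^*(\mu)$. Hence $\Lambda\ge\min\{U,\Gamma^*/2\}$.

Next, take $N_1=\lambda_1(\lambda_1+\lambda_2)/\Delta_2^2$, and choose the other counts so that $\lambda_x^2/N_x+\lambda_1^2/N_1=\Delta_x^2$. Substituting $N/|N|$ in (1) shows that

$$\frac1{2\Gamma^*(\mu)}\le\frac{(\lambda_1+\lambda_2)^2}{\Delta_2^2}+\sum_{x\ge3}\frac{\lambda_x^2}{\Delta_x^2-\Delta_2^2\lambda_1/(\lambda_1+\lambda_2)}.\tag{22}$$

Let $0<\rho<2U$. By Remark 1, the first term is at most $1/\rho$. The sum is at most $\sum_{x\ge3}\lambda_x^2/(\mu_2-\mu_x)^2$. This is at most $1/\rho$ by (14) with $y=2$, $j=1$, $m=\mu_2$ and $\theta_x=\mu_x$. Hence $U\le2\Gamma^*$, which completes the chain of inequalities.

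Finally, suppose the variances equal $\lambda^2$, the smallest gap is $\delta>0$, and $\Delta_2\ge2\delta$. The right side of (22) is at most

$$\frac{\lambda^2}{\delta^2}\Big(1+\sum_{i\ge1}\frac1{(i+1)(i+2)}\Big)=\frac{3\lambda^2}{2\delta^2}.$$

By (9), $U\le\delta^2/(8\lambda^2)\le\Gamma^*/2$. If $\delta=0$, then $U=0$.

(ii) Fix $\theta,\nu\in\Theta$ and $\varepsilon\in[0,1)$. Under a law $Q_n$, run the procedure with means $\theta$ for the first $\lfloor(1-\varepsilon)n\rfloor$ replications and with means $\nu$ thereafter. A log-likelihood ratio against $P_\mu$ or $P_\nu$ is the sum of the one-step divergences and a martingale of variance $O(n)$. Tracking at $\theta$ therefore gives, in $Q_n$-probability,

$$\frac1n\log\frac{dQ_n}{dP_\mu}\le I(\theta,\mu)+\varepsilon C_\nu+o(1),\qquad\frac1n\log\frac{dQ_n}{dP_\nu}\le(1-\varepsilon)I(\theta,\nu)+o(1),\tag{23}$$

where $C_\nu=\max_x(\nu_x-\mu_x)^2/(2\lambda_x^2)$. For events of $Q_n$-probability at least $1/2$, the right sides of (23) bound the exponential decay rates under $P_\mu$ and $P_\nu$. With $\varepsilon=0$, consistency at $\theta$ gives (4).

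Now suppose $\overline e(\mu)>\Lambda(\mu)$. By (4) and part (i), $0<\Lambda(\mu)<U(\mu)\le\Lambda_1(\mu)$. Thus the means are distinct, and $\Lambda(\mu)=\Lambda_j(\mu)$ for some $j\ne1$. Obtain $\nu$ from $\mu$ by replacing $\mu_j$ with a large number, so that $j$ is best. Then

$$U(\nu)\le\Lambda_j(\nu)=\Lambda_j(\mu)=\Lambda(\mu).$$

As $\nu_j\to\infty$, we have $\Gamma^*(\nu)\to\infty$. Part (i) then gives $\Lambda(\nu)=U(\nu)>0$.

Consider any $\theta$ with leader $y\ne j$ and $I(\theta,\nu)\le\Lambda(\mu)+1$. Since $\alpha_y^*(\theta)\ge c$, we have $\theta_j<\theta_y\le C$, with $C$ independent of $\nu_j$. Fix $\nu_j$ so large that also $C\le(\mu_j+\nu_j)/2$. Then $I(\theta,\mu)\le I(\theta,\nu)$ for all such $\theta$. Choose first $\varepsilon>0$ small, and then $\theta$ with $I(\theta,\nu)$ close to $U(\nu)$, so that

$$I(\theta,\mu)+\varepsilon C_\nu<\overline e(\mu),\qquad(1-\varepsilon)I(\theta,\nu)<\Lambda(\nu).$$

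For each $n$, one of the events $\{\hat x^n\ne1\}$ and $\{\hat x^n\ne j\}$ has $Q_n$-probability at least $1/2$. Along a subsequence realizing $\overline e(\mu)$, (23) eventually excludes the first. Applying (23) to the second gives $\underline e(\nu)<\Lambda(\nu)$.

(iii) Fix distinct $\mu_2,\dots,\mu_M$. The value $\Lambda_1>0$ does not depend on $\mu_1$. For $\mu_1$ close enough to $\mu_2$, Remark 1 and (9) give $U(\mu)=\Delta_2^2/(2(\lambda_1+\lambda_2)^2)>\Lambda(\mu)$. By (ii), a tracking procedure attaining $U(\mu)$ has $\underline e(\nu)<\Lambda(\nu)\le U(\nu)$ for some $\nu$. □

*Proof of Theorem 2, upper bound.* We have shown that bCEI is a tracking procedure with $\underline e\ge\Lambda$ everywhere. Theorem 3(ii) forces $\overline e\le\Lambda$ everywhere. □

*Proof of Theorem 4.* Rescale so that $\lambda=1$. In a design with $|N|=1$, we have $h_x\ge N_x/2$ and $\sum_{x\ne y}N_x\ge1/2$. If a count is zero, (20) gives

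$$\frac12\le4\cdot\text{cost}\cdot\sum_{x\ne y}(\mu_y-\mu_x)^{-2}\le\text{cost}\cdot\frac{4\pi^2}{3\delta^2}.$$

Hence $\Lambda\ge3\delta^2/(16\pi^2)\ge\delta^2/53$.

For mCEI, fix $0<\varepsilon<\delta/2$, put $D=\mu_{M-1}-\mu_M+2\varepsilon$, and take $\zeta>2^{-M/4}D$. Consider the event on which both of the following hold:

- for each $x\le M-2$, the first observation lies in $(-\zeta\sqrt n+x-1,\ -\zeta\sqrt n+x)$;
- once these $M-2$ observations are set aside, every running average of every alternative stays within $\varepsilon$ of its mean.

The second requirement is independent of the first and has positive probability not depending on $n$. The event thus has probability $\exp(-(M-2)\zeta^2n/2+O(\sqrt n))$. We show that, for large $n$, alternative 1 receives only one replication on this event. It is then not selected, and the bound follows by letting $\zeta\downarrow2^{-M/4}D$ and $\varepsilon\downarrow0$.

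Let $\tau_x$ be the time at which $x\le M-2$ is chosen for its second replication, and suppose $\tau_1<n$. Until $\tau_x$, alternative $x$ is not the leader. Among nonleaders with one replication, complete EI increases with the sample mean, so $\tau_{M-2}<\dots<\tau_1$. At each $\tau_x$, condition (3) fails, so the leader $y$ has the largest count. Also, (6) holds, and

$$t_x=\frac{(\zeta\sqrt n+O(1))^2}{1+1/N_y}.$$

Let $S_x$ be the sum of the squared counts at time $\tau_x$.

At $\tau_{M-2}$, one of $M-1$ and $M$ leads, and the other has $t\le D^2(N_{M-1}+N_M)/4$. By (6), the largest count is of order $n$ from then on. Hence $t_x=(1+o(1))\zeta^2n$ at every $\tau_x$, and

$$\sqrt{S_{M-2}}\ge(2\sqrt2-o(1))\zeta^2n/D^2.$$

For $x<M-2$, the leader at $\tau_x$ is $x+1$. Otherwise the leader has a larger index, and its sample mean is at most $\mu_{x+1}-\varepsilon$. Alternative $x+1$, with $i\ge2$ replications, would then trail by at most $(\zeta\sqrt n+O(1))/i$. This gives $t_{x+1}\le(1+o(1))\zeta^2n/2$, contradicting (6).

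Since (3) fails at $\tau_x$ and its leader had a single replication at $\tau_{x+1}$, we get $S_x\ge2(S_{x+1}-1)$. Therefore

$$\tau_1\ge\sqrt{S_1}\ge(2^{M/2}-o(1))\zeta^2n/D^2>n,$$

a contradiction. □

## 4 NUMERICAL EXAMPLE

We evaluate the bounds on the test problem of Chen and Ryzhov (2017), in which $\mu=(0.5,0.4,0.3,0.2,0.1)$ and $\lambda=(1,0.6,0.6,1,1)$. The figures below come from the formulas, without simulation.

The right side of (22) is less than $285.2$, so $\Gamma^*\ge1.753\times10^{-3}$. Applying (9) to alternatives 4 and 5 gives $U\le9.375\times10^{-4}$. Thus no tracking procedure reaches 54% of the optimal static exponent. Theorem 3 gives $\Lambda\ge\min\{U,\,8.76\times10^{-4}\}$, so bCEI attains at least 93% of the bound $U$.

Exact attainment is typical when there are many alternatives. Suppose the variances are equal and the means are drawn independently and uniformly from an interval. The gaps are proportional to independent exponential variables, so the top gap is at least twice the smallest with probability $1-2/M$. With at least this probability, no tracking procedure has a larger exponent than bCEI.

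## 5 CONCLUSION

For three or more independent normal alternatives with known variances, a tuning-free CEI method can converge to the Glynn–Juneja allocation and also have an error exponent that no tracking procedure dominates. We have computed this exponent at every instance with a unique best alternative, and given a condition under which it equals the bound of Li and Wan (2026).

The results are asymptotic. The procedure uses only recent blocks to direct its sampling and does not select by sample means, and we make no claim about its performance at small budgets. Its optimality is relative to tracking procedures, all of which have exponent zero when two inferior means coincide. Two questions remain: whether an undominated exponent can be obtained while selecting the largest sample mean, and whether Proposition 1 has an analogue for allocations that reserve part of the budget for uniform sampling.

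## REFERENCES

Bandyopadhyay, A., S. Juneja, and S. Agrawal. 2024. "Optimal Top-Two Method For Best Arm Identification And Fluid Analysis". In *Advances in Neural Information Processing Systems* 37.

Chen, Y., and I. O. Ryzhov. 2017. "Rate-Optimality Of The Complete Expected Improvement Criterion". In *Proceedings of the 2017 Winter Simulation Conference*.

Chen, Y., and I. O. Ryzhov. 2019. "Complete Expected Improvement Converges To An Optimal Budget Allocation". *Advances in Applied Probability* 51 (1): 209–235.

Chen, Y., and I. O. Ryzhov. 2023. "Balancing Optimal Large Deviations In Sequential Selection". *Management Science* 69 (6): 3457–3473.

Degenne, R. 2023. "On The Existence Of A Complexity In Fixed Budget Bandit Identification". In *Proceedings of the 36th Conference on Learning Theory*.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective On Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

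Goldberger, M. 2026. "Fundamental Limitations Of Fixed-Budget Best-Arm Identification". *arXiv preprint arXiv:2607.11635*.

Jones, D. R., M. Schonlau, and W. J. Welch. 1998. "Efficient Global Optimization Of Expensive Black-Box Functions". *Journal of Global Optimization* 13 (4): 455–492.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On The Complexity Of Best-Arm Identification In Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17 (1): 1–42.

Komiyama, J., K. Jang, and J. Honda. 2025. "Rate-Optimal Design For Anytime Best Arm Identification". *arXiv preprint arXiv:2510.23199*.

Komiyama, J., T. Tsuchiya, and J. Honda. 2022. "Minimax Optimal Algorithms For Fixed-Budget Best Arm Identification". In *Advances in Neural Information Processing Systems* 35.

Li, Z., and Y. Wan. 2026. "Large Deviations In Ranking And Selection: Limits And Value Of Targeting Rate-Optimal Sample Allocations". *arXiv preprint arXiv:2611.41669*.

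Qin, C., D. Klabjan, and D. Russo. 2017. "Improving The Expected Improvement Algorithm". In *Advances in Neural Information Processing Systems* 30.

Ryzhov, I. O. 2016. "On The Convergence Rates Of Expected Improvement Methods". *Operations Research* 64 (6): 1515–1528.

Salemi, P., B. L. Nelson, and J. Staum. 2014. "Discrete Optimization Via Simulation Using Gaussian Markov Random Fields". In *Proceedings of the 2014 Winter Simulation Conference*, 3809–3820.

Wu, D., and E. Zhou. 2018. "Analyzing And Provably Improving Fixed Budget Ranking And Selection Algorithms". *arXiv preprint arXiv:1811.12183*.
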